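\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[One-moment Tauberian theorem]{A one-moment Tauberian theorem for the Esscher transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a distribution on $\R$ which is unbounded above and whose moment
generating function is finite for all large arguments. We prove that if one
standardized moment of its Esscher transforms, of any order $j\geq3$, tends to
the Gaussian value, then all of them do and the transforms are asymptotically
normal. Other distributions are covered under a growth condition on the
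variance, which is necessary for the conclusion. The fifth standardized moment
minus $b$ times the third has the same property exactly when $b$ is not of the
form $10-12/n$ with $n$ a positive integer.
\end{abstract}
\maketitle

\section{Introduction}

Let $X$ be a nondegenerate real random variable, and suppose that the set where
$\Phi(t):=\E e^{tX}$ is finite has a nonempty interior $\mathcal N$. Put
$t^+:=\sup\mathcal N$. For $t\in\mathcal N$ let $\mathcal X_t$ follow the
Esscher transform $e^{tx}P_X(dx)/\Phi(t)$. Write $m(t)$, $s^2(t)$ and
$\mu_j(t)$ for its mean, variance and $j$th centered moment, and set
\[
Y_t:=\frac{\mathcal X_t-m(t)}{s(t)},\qquad
\gamma_j(t):=\E Y_t^j=\frac{\mu_j(t)}{s^j(t)}.
\]
Let $Z$ be standard normal and $M_j:=\E Z^j$.

For a class of smooth light-tailed densities, the Abelian theorem of Biret,
Broniatowski and Cao \cite{BBC} gives an equivalent of each centered moment. It
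implies
\begin{equation}\label{one}
\gamma_j(t)\longrightarrow M_j\qquad(t\uparrow t^+)
\end{equation}
for every $j$. We ask whether each of these relations, taken alone, already
contains all the others.

This paper shows that it does, with no regularity assumption on $P_X$. If
$t^+=\infty$ and $X$ is unbounded above, as in \cite{BBC}, or more generally
under condition \eqref{H} below, then \eqref{one} for a single $j\geq3$ implies
\begin{equation}\label{normal}
\E e^{\lambda Y_t}\longrightarrow e^{\lambda^2/2}\qquad(t\uparrow t^+)
\quad\text{for all }\lambda\in\R .
\end{equation}
For instance, it is enough that the standardized ninth moment tend to zero.

Asymptotic normality of $Y_t$ underlies the tail estimates of \cite{FY} and
\cite{BKR93}. Balkema, Kl\"uppelberg and Resnick \cite{BKR99,BKR03} proved that
the only limit laws are normal and gamma, and described the normal domain of
attraction through the self-neglecting property of $1/s$. This covers $j=3$,
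since $(1/s)'=-\gamma_3/2$. For power series distributions, the moment
criterion of Maci\'a \cite[Theorem 3]{Ma} assumes that all standardized
cumulants of order at least three tend to zero. We know of no earlier criterion
using one moment of order $j\geq5$. From that order on, $\gamma_j-M_j$ is not a
cumulant, and the limiting differential equation is nonlinear. For $j=5$ it
reads $u'''+10uu'=0$ with $u=s^2$, and it has nonconstant positive periodic
solutions.

\section{Notation and hypotheses}

Put $d(t):=t$ if $t^+=\infty$, and $d(t):=t^+-t$ otherwise. Our hypothesis on
$X$ is
\begin{equation}\label{H}
\limsup_{t\uparrow t^+}d(t)s(t)=\infty .
\end{equation}

\begin{remark}\label{remH}
If $t^+=\infty$ and $X$ is unbounded above, then $m(t)\to\infty$, so $s^2=m'$
is not integrable at infinity and \eqref{H} holds. In all cases \eqref{H}
follows from \eqref{normal}. Indeed, if $t^+=\infty$ then $\gamma_3\to0$ gives
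$1/s(t)=o(t)$, and if $t^+<\infty$ then $\E e^{\lambda Y_t}<\infty$ requires
$\lambda\leq d(t)s(t)$.
\end{remark}

Let $Q[u]$ be a nonzero real polynomial in $u,u',u'',\dots$. Give $u^{(i)}$ the
weight $i+2$, and assume that all monomials of $Q$ have the same weight $w$.
Then
\begin{equation}\label{scale}
Q[\ell^2u(z_0+\ell\,\cdot)](z)=\ell^wQ[u](z_0+\ell z),\qquad
\ell\in\mathbb C\setminus\{0\}.
\end{equation}
Let $S$ be the sum of the terms of $Q$ of highest degree. We call $Q$
\emph{admissible} if
\begin{enumerate}
\item[(A1)] $Q[-n/z^2]\not\equiv0$ for every integer $n\geq1$;
\item[(A2)] $S[e^z]\not\equiv0$;
\item[(A3)] no smooth positive solution of $S[v]=0$ on $[0,1)$ tends to
$\infty$ at $1$.
\end{enumerate}

\begin{example}\label{ex}
\textbf{Centered moments.} The moment-cumulant formula reads $\mu_j=B_j[s^2]$,
where
\[
B_j[u]:=\sum_{\mathcal P}\prod_{J\in\mathcal P}u^{(|J|-2)}
\]
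and $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$ without
singletons. Let $j\geq3$, $k:=\lfloor j/2\rfloor$ and $Q:=B_j-M_ju^k$. For odd
$j$, $S$ is a positive multiple of $u^{k-1}u'$. For even $j$ it is a positive
multiple of $u^{k-3}(uu''+cu'^2)$ with $c\geq0$. So (A2) holds, and (A3) holds
because positive solutions are concave. Finally $B_j[a/z^2]=(-z)^{-j}D_j(a)$,
where
\begin{equation}\label{gf}
\sum_{i\geq0}D_i(a)\frac{x^i}{i!}
=\exp\Big(a\sum_{r\geq2}\frac{x^r}{r}\Big)=\Big(\frac{e^{-x}}{1-x}\Big)^a .
\end{equation}
The polynomial $D_j$ counts the derangements of $j$ letters by their number of
cycles. Condition (A1) says that $D_j(-n)\neq M_j(-n)^k$ for all $n\geq1$.
\end{example}

\section{A Tauberian-type theorem}

\begin{theorem}\label{T1}
Let $j\geq3$ be an integer. Then \eqref{normal} holds if and only if \eqref{H}
holds and $\gamma_j(t)\to M_j$. In that case $Y_t$ converges to $Z$ in
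distribution and with all moments. For odd $j$, the condition
$\gamma_j(t)\to M_j$ may be replaced by the existence of any finite limit of
$\gamma_j(t)$.
\end{theorem}

Theorem \ref{T1} rests on an analytic statement and an arithmetic one.

\begin{theorem}\label{T2}
Assume \eqref{H} and that $\gamma_3$ is bounded near $t^+$. If
$Q[s^2]=o(s^w)$ as $t\uparrow t^+$ for some admissible $Q$ of weight $w$, then
\eqref{normal} holds.
\end{theorem}

\begin{theorem}\label{T3}
For all integers $j\geq3$ and $n\geq1$,
$D_j(-n)\neq M_j(-n)^{\lfloor j/2\rfloor}$.
\end{theorem}

\begin{remark}
The zeros of $D_j$ are real and nonpositive (Brenti \cite{Br}), and each
negative integer is a limit of such zeros as $j\to\infty$ (B\'ona \cite{Bo}).
For odd $j$, Theorem \ref{T3} says that they never hit a negative integer.
\end{remark}

The next result shows that the arithmetic condition (A1) cannot be dropped.

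\begin{theorem}\label{T4}
Let $b\in\R$.
\begin{enumerate}
\item[(i)] If $b\neq10-12/n$ for all integers $n\geq1$, then \eqref{H} and
$\gamma_5(t)-b\gamma_3(t)\to0$ imply \eqref{normal}.
\item[(ii)] If $b=10-12/n$ for such an integer, there is a smooth positive
log-concave density with $\mathcal N=\R$ for which $\gamma_5\equiv b\gamma_3$
and $Y_t$ does not converge in distribution.
\end{enumerate}
\end{theorem}

\begin{remark}
Thus, under \eqref{H}, $\E Y_t^5\to0$ forces a Gaussian limit while
$\E(Y_t^5+2Y_t^3)\to0$ does not. The exceptional values accumulate at $10$,
the constant in the relation $\mu_5\sim10\mu_3s^2$ of \cite{BBC}. We do not
decide whether, for $j\geq5$, \eqref{one} can hold without \eqref{H} for a
non-Gaussian $X$ with $\Phi(t)\to\infty$ or $t^+=\infty$.
\end{remark}

\begin{remark}
Excluding zeros of a transform by a condition at the integers, and then
applying Marcinkiewicz's theorem, is a classical scheme for exact
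characterizations of the normal law \cite{KLR}. The additional analytic
difficulty here is that limit laws of $Y_t$ need not have entire transforms.
Lemma \ref{growth} is a local form of the Wiman--Valiron method \cite{Ha}. The
choice of points in the proof of Theorem \ref{T2} is the usual doubling device
\cite{PQS}, and the end of that proof is an attractor argument in the style of
Conley \cite{Co}. The $p$-adic estimate in Lemma \ref{gcd} uses the generic
point argument of Dwork and Robba \cite{DR}.
\end{remark}

Lemmas \ref{skew} to \ref{trap} are analytic. Lemmas \ref{size} to \ref{local}
serve only for Theorem \ref{T3}.

\section{Appendix: Proofs}

Random variables are identified with their laws, which carry the topology of
weak convergence.

\begin{lemma}\label{skew}
Assume \eqref{H}. Suppose that $\gamma_j$ is bounded near $t^+$ for an even
$j\geq4$, or that $\gamma_j-b\gamma_3$ is bounded near $t^+$ for an odd
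$j\geq5$ and a real $b$. Then $\gamma_3$ is bounded near $t^+$.
\end{lemma}

\begin{proof}
The even case is Lyapunov's inequality. In the odd case let
$f:=\gamma_j-b\gamma_3$ be bounded on $[t_0,t^+)$, and let a dot denote the
derivative in $\tau:=\int_{t_0}^ts$. From $\mu_i'=\mu_{i+1}-is^2\mu_{i-1}$ we
get $\dot s/s=\gamma_3/2$ and
\[
\dot f=\gamma_{j+1}-j\gamma_{j-1}-\tfrac j2\gamma_3(f+b\gamma_3)
-b\big(\gamma_4-3-\tfrac32\gamma_3^2\big)\geq\tfrac12\gamma_{j+1}-C,
\]
by $\gamma_3^2\leq\gamma_4$ and Lyapunov's inequality. So the integrals of
$\gamma_{j+1}$, and hence of $|\gamma_3|$, over $\tau$-intervals of length at
most $1$ are uniformly bounded. On such intervals $s$ varies by at most a fixed
factor $C_1$.

If $\tau$ stayed bounded, $s$ and $1/s$ would be bounded and $t^+$ finite,
against \eqref{H}. Therefore, for $t$ near $t^+$ and $|\lambda|\leq1/C_1$, the
point $t+\lambda/s(t)$ lies in $[t_0,t^+)$, within $\tau$-distance $1$ of $t$.
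For these $\lambda$ the second derivative of $\log\E e^{\lambda Y_t}$ is at most
$C_1^2$. Hence $\E e^{\pm Y_t/C_1}\leq e^{1/2}$, which bounds $\gamma_3$.
\end{proof}

In Lemmas \ref{limit} to \ref{trap} the hypotheses of Theorem \ref{T2} are in
force. The family $(Y_t)$ is tight, so the set $\cL$ of its limit points as
$t\uparrow t^+$ is nonempty and compact. For a law $W$ put
$\Phi_W(z):=\E e^{zW}$ and $u_W:=(\Phi_W'/\Phi_W)'$. Let
$I(W)=(-r^-(W),r^+(W))$ be the interior of the real domain of $\Phi_W$. The
\emph{strip} of $W$ is $\{z:\re z\in I(W)\}$. For $\lambda\in I(W)$ let
$W^\lambda$ be the standardized Esscher transform of $W$. Then
\begin{equation}\label{r}
r^\pm(W^\lambda)=(r^\pm(W)\mp\lambda)\,u_W(\lambda)^{1/2}.
\end{equation}
We write $t[\lambda]:=t+\lambda/s(t)$, so that $(Y_t)^\lambda=Y_{t[\lambda]}$.

\begin{lemma}\label{limit}
Let $W\in\cL$.
\begin{enumerate}
\item[(a)] $W$ is standardized, $0\in I(W)$, and $u_W\to\infty$ at each finite
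endpoint of $I(W)$.
\item[(b)] Let $W_n\to W$, where either all $W_n\in\cL$, or $W_n=Y_{t_n}$ with
$t_n\to t^+$. Then $\Phi_{W_n}\to\Phi_W$ locally uniformly in the strip of $W$.
\item[(c)] If $t_n\to t^+$, $Y_{t_n}\to W$ and $\lambda_n\to\lambda\in I(W)$,
then $t_n[\lambda_n]\to t^+$ and $Y_{t_n[\lambda_n]}\to W^\lambda$. In
particular $W^\lambda\in\cL$.
\item[(d)] In the strip of $W$, $\Phi_W$ has no zeros and $Q[u_W]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\sigma:=1/s$ has derivative $-\gamma_3/2$, so it is Lipschitz on
some $[t_0,t^+)$. If $t^+<\infty$, then \eqref{H} gives $\sigma(t^+-)=0$, and we
put $\sigma:=0$ on $[t^+,\infty)$. Redefine $\sigma:=\sigma(t_0)$ to the left of
$t_0$.

Let $t_n\to t^+$ and $Y_{t_n}\to W$. The functions
$\sigma_n(\lambda):=\sigma(t_n[\lambda])/\sigma(t_n)$ are uniformly Lipschitz on
$\R$ and equal $1$ at $0$. Every subsequence has a further subsequence along
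which they converge locally uniformly to some $\sigma_*$. Let $I$ be the
component of $\{\sigma_*>0\}$ containing $0$, and let $\lambda\in I$. Then
$t_n[\lambda]<t^+$ for large $n$, and $t_n[\lambda]\to t^+$. For finite $t^+$
this holds because $\sigma(t_n)\to0$. For $t^+=\infty$, if $t_n[\lambda]$ were
bounded above along a subsequence, then $\sigma(t_n)\to\infty$ along it and
$\sigma_*(\lambda)=0$.

Thus on each compact subinterval of $I$ we have
$(\log\Phi_{Y_{t_n}})''=\sigma_n^{-2}$ for large $n$. By the continuity theorem
for moment generating functions, $\Phi_{Y_{t_n}}\to\Phi_W$ on $I$ and
$u_W=\sigma_*^{-2}$ there. Since $\sigma_*$ vanishes at the finite endpoints of
$I$, we get $I=I(W)$. This proves (a) and (c), and Vitali's theorem gives (b)
for $W_n=Y_{t_n}$. For $W_n\in\cL$, repeat the argument with
$\sigma_n:=u_{W_n}^{-1/2}$, extended by $0$ outside $I(W_n)$. These functions
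have the same Lipschitz constant.

For $\lambda\in I(W)$, \eqref{scale} gives
$Q[u_{Y_{t_n}}](\lambda)=o(\sigma_n(\lambda)^{-w})$. So the meromorphic function
$u_W$ solves $Q[u_W]=0$. If $\Phi_W$ had a zero $z_0$ of order $n$, then
$\ell^2u_W(z_0+\ell z)\to-n/z^2$ as $\ell\to0$. By \eqref{scale} this
contradicts (A1).
\end{proof}

\begin{lemma}\label{growth}
For $0<\epsilon<1$ there are constants $N,C$ such that every holomorphic
solution of $Q[u]=0$ in a disc $|z|<R$ satisfies
\[
|u(z)|\leq\Big(1-\frac{|z|^2}{R^2}\Big)^{-N}
\max\Big(\max_{|\zeta|\leq\epsilon R}|u(\zeta)|,\ \frac C{R^2}\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{scale} and exhaustion we may assume that $R=1$ and that
$u\not\equiv0$ is holomorphic near the closed disc. Let $N\geq2$, and let $z_0$
maximize $|u(z)|(1-|z|^2)^N$. If $|z_0|\leq\epsilon$ we are done. Otherwise put
\[
\ell:=\frac{1-|z_0|^2}{2N\bar z_0},\qquad
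g(\zeta):=\frac{u(z_0+\ell\zeta)}{u(z_0)}.
\]
Maximality gives
\[
|g(\zeta)|\leq\Big(1-\frac{\re\zeta}N-\frac{|\zeta|^2}{4N^2\epsilon^2}\Big)^{-N}
\]
wherever the bracket is positive. The right side tends to $|e^\zeta|$ as
$N\to\infty$, and $g(0)=1$. By Montel's theorem and the maximum principle, $g$
tends to $e^\zeta$ on compact sets, uniformly in $u$.

By (A2) we can therefore fix $N$ so that, uniformly in $u$, $|S[g](0)|$ is
bounded below and the other homogeneous parts of $Q[g](0)$ are bounded above.
With $x:=\ell^2u(z_0)$, \eqref{scale} gives $Q[xg](0)=0$. This is a polynomial
equation in $x$ with leading coefficient $S[g](0)$, so $|x|\leq C'$. Hence
$|u(z_0)|(1-|z_0|^2)^N\leq4N^2C'$.
\end{proof}

\begin{lemma}\label{cont}
If $W\in\cL$ and $I(W)=\R$, then $W=Z$. The functions
$r^\pm:\cL\to(0,\infty]$ are continuous.
\end{lemma}

\begin{proof}
If $I(W)=\R$, then $u_W$ is entire. By Lemma \ref{growth} with $\epsilon=1/4$,
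its maximum modulus grows by a bounded factor when a large radius is doubled.
So $\log\Phi_W$ is a polynomial. By Marcinkiewicz's theorem \cite{Lu} its degree
is at most two, and $W=Z$.

Lower semicontinuity of $r^\pm$ follows from Lemma \ref{limit}(b). Suppose that
$W_n\to W$ in $\cL$, that $r:=r^+(W)<\infty$, and that $r^+(W_n)>r+\eta$ for all
$n$, with $0<\eta<r/3$. The $u_{W_n}$ are holomorphic solutions in the disc of
center $r-\eta$ and radius $2\eta$. By Lemma \ref{limit}(b) and (d) they are
uniformly bounded in the concentric disc of radius $\eta/2$. By Lemma
\ref{growth} they are uniformly bounded in that of radius $3\eta/2$. So $u_W$
is bounded on $[r-\eta,r)$, against Lemma \ref{limit}(a). The proof for $r^-$ is
the same.
\end{proof}

\begin{lemma}\label{trap}
There is $A<\infty$ with the following property, for either choice of sign. If
$W\in\cL$ and $r^\pm(W)<\infty$, then $r^\pm(W^\lambda)<A$ for some
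$\lambda\in I(W)$ with $\pm\lambda>0$.
\end{lemma}

\begin{proof}
We treat $r^+$; for $r^-$ use \eqref{scale} with $\ell=-1$. If the claim fails,
then for each $n$ some $W\in\cL$ with $r:=r^+(W)<\infty$ has
$r^+(W^\lambda)\geq n$ for all $\lambda\in[r/2,r)$. Let $W_n:=W^\lambda$, where
$\lambda$ is a point of this interval at which $r^+(W^\lambda)$ is at most
twice its infimum over the interval. Put $r_n:=r^+(W_n)$. By \eqref{r},
$n\leq r_n\leq r^-(W_n)$. So $v_n(z):=u_{W_n}(r_nz)$ is holomorphic in the unit
disc, $v_n(0)=1$, and \eqref{r} gives
\begin{equation}\label{blow}
v_n(x)\geq\frac1{4(1-x)^2},\qquad0\leq x<1.
\end{equation}

Let $a_n:=\max_{|z|\leq1/2}|v_n|\geq1$. By Lemma \ref{growth}, a subsequence of
$v_n/a_n$ converges locally uniformly in the unit disc to some $v\not\equiv0$.
Since $Q[r_n^2v_n]=0$ and $r_n^2a_n\to\infty$, we have $S[v]=0$.

We claim that $v(0)>0$. The functions $\log\Phi_{W_n}(r_nz)/(r_n^2a_n)$ converge
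to the function $V$ with $V''=v$ and $V(0)=V'(0)=0$. From
$|\Phi_{W_n}(z)|\leq\Phi_{W_n}(\re z)$ we get $\re V(z)\leq V(\re z)$. If
$v(0)=0$, then $V(z)\sim cz^q$ at $0$, with $q\geq3$ and $c\neq0$ real. Hence
$c\cos q\theta\leq c\cos^q\theta$ for all $\theta$. This is false at
$\theta=2\pi/q$ if $c>0$, and at $\theta=\pi/q$ if $c<0$.

Thus $1/a_n\to v(0)>0$. By \eqref{blow}, $v$ is positive on $[0,1)$ and tends
to $\infty$ at $1$, which contradicts (A3).
\end{proof}

We turn to the arithmetic lemmas. Fix $j\geq3$ and $n\geq1$, put
$k:=\lfloor j/2\rfloor$, and abbreviate $D_i:=D_i(-n)$. The equation to be
excluded is
\begin{equation}\label{bad}
D_j=M_j(-n)^k .
\end{equation}
We write $(x)_i:=x(x-1)\cdots(x-i+1)$, and $v_p$ for the $p$-adic valuation.
We use freely $v_p(i!)\leq(i-1)/(p-1)$ for $i\geq1$, and
$v_p\binom il\leq\log_pi$. By \eqref{gf}, $D_0=1$, $D_1=0$, $D_2=-n$, $D_3=-2n$
and
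\begin{equation}\label{rec}
D_{i+1}=i(D_i-nD_{i-1}),\qquad D_i=\sum_l(-1)^l\binom nl(i)_l\,n^{i-l}.
\end{equation}
The second formula shows that, for a prime $p\nmid n$,
\begin{equation}\label{cong}
D_i/n^i\bmod p\quad\text{depends only on }i\bmod p .
\end{equation}

\begin{lemma}\label{size}
Assume \eqref{bad}. Then $j\geq5$, and each odd prime factor of $j(j-2)(j-3)$
divides $n$. If $j$ is odd, then $n$ is even and $n<j^3/54$. If $j$ is even,
then $n<j^3/108$.
\end{lemma}

\begin{proof}
We have $j\geq5$ because $D_3(a)=2a$ and $D_4(a)=3a^2+6a$. An odd prime factor
$p$ of $j(j-2)(j-3)$ divides $M_j$, hence $D_j$. Since $D_0D_2D_3=2n^2$,
\eqref{cong} forces $p\mid n$. If $n$ is odd, induction in \eqref{rec} shows
that $D_{2i}$ is odd and that $D_{2i+1}$ is $2i$ times an odd number. So $n$ is
even when $j$ is odd.

Let $c_i$ be the coefficient of $a^{k-i}$ in $D_j(a)$, and recall that all
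zeros of $D_j(a)$ are real and nonpositive \cite{Br}. For odd $j$, $n$ is at
most the sum of their moduli, which by \eqref{gf} is
\[
\frac{c_1}{c_0}=\frac35(j-3)+\frac14(j-3)(j-5)+\frac1{54}(j-3)(j-5)(j-7)
<\frac{j^3}{54}.
\]
For even $j$, \eqref{bad} reads $\sum_{i\geq1}c_i(-n)^{k-i}=0$. The ratios
$c_{i+1}/c_i$ decrease, by Newton's inequalities, so this alternating sum cannot
vanish if $n>c_2/c_1$. By \eqref{gf},
\[
\frac{c_1}{c_0}=(k)_2+\frac49(k)_3,\qquad
\frac{c_2}{c_0}=\frac43(k)_3+\frac{47}{30}(k)_4+\frac49(k)_5+\frac8{243}(k)_6 .
\]
Therefore
\[
n\leq\frac{c_2}{c_1}=\frac{80k^4-40k^3-233k^2-35k+42}{270(4k+1)}
<\frac{2k^3}{27}=\frac{j^3}{108}.\qedhere
\]
\end{proof}

Put $h:=\min(j,n)$, $H:=\max(j,n)$, $\alpha:=H-h$ and $G:=\sqrt{jn}$. Let
$\omega$ be the number of primes dividing $n$, and
$\Pi:=\prod_{p\mid n}p^{1/(p-1)}$. Let $y_i$ be the monic Laguerre polynomials
with parameter $\alpha$, and
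\[
y(x):=y_h(x)=\sum_l(-1)^l\binom nl(j)_l\,x^{h-l}.
\]
Then $|y(0)|=(H)_h$. By \eqref{rec}, the polynomial $x^{j-h}y(x)$ has value
$D_j$ and derivative $jD_{j-1}$ at $x=n$. We need the classical identities
\cite{Sz}
\begin{gather}
xy''+(\alpha+1-x)y'+hy=0,\qquad xy'=hy+hHy_{h-1},\label{ode}\\
y_{i+1}=(x-2i-\alpha-1)y_i-i(i+\alpha)y_{i-1}.\label{lag}
\end{gather}

\begin{lemma}\label{gcd}
Every prime factor of $\Delta:=\gcd(y(n),ny'(n))$ divides $n$, and
$\Delta\leq\Pi^{h-1}G^{2\omega}$.
\end{lemma}

\begin{proof}
Suppose that $p\mid\Delta$ and $p\nmid n$. Then $p$ divides $D_j$ and
$jD_{j-1}$. By \eqref{cong}, the residue $r$ of $j$ modulo $p$ is not $0$, and
$p$ divides $D_r$ and $D_{r-1}$. Running \eqref{rec} backwards gives
$p\mid D_0$, which is false.

Now let $p\mid n$. Extend $v_p$ to $\mathbb Q(x)$ by giving a polynomial the
least valuation of its coefficients, and let $\mathcal O$ be the valuation
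ring. By \eqref{ode}, $F(\xi):=y(nx(1+\xi))/y(nx)$ solves
\[
(1+\xi)F''+\big(\alpha+1-nx(1+\xi)\big)F'+hnxF=0.
\]
Expanding the powers of $1+\xi$ shows that $F\in1+\xi\mathcal O[\xi]$. The
Wronskian $\Omega(\xi):=e^{nx\xi}(1+\xi)^{-\alpha-1}$ lies in
$\mathcal O[[\xi]]$, because $p\mid n$. The solutions with initial data $(0,1)$
and $(1,0)$ are
\[
U_1=F\int_0^\xi\Omega F^{-2},\qquad U_0=F-F'(0)U_1 .
\]
So their coefficients of degree at most $h$ have valuation at least
$-\log_ph$. By the differential equation these coefficients are polynomials in
$x$, so the bound persists at $x=1$. There
$y(n(1+\xi))=y(n)U_0+ny'(n)U_1$. Keeping the terms of degree at most $h$ and
putting $\xi=-1$, we obtain
\[
v_p(\Delta)\leq v_p(y(0))+\log_ph\leq\frac{h-1}{p-1}+\log_p(Hh).
\]
Since $Hh=G^2$, the bound follows.
\end{proof}

\begin{lemma}\label{local}
Let $p$ be an odd prime with $f:=v_p(n)\geq1$. Let $\beta\geq0$ be an integer,
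and let $r\in\{1,\dots,p\}$ satisfy $p\mid\beta+r$. Suppose that
\begin{equation}\label{block}
v_p\big((\beta+1)\cdots(\beta+l)\big)\geq lf
\quad\text{for some $l\geq1$ with $\beta+l\leq H$}.
\end{equation}
Then $p^r\leq H$. If also $r<p$ and $H<p^{p+r-1}$, then $p^{rf}\mid\beta+r$.
Condition \eqref{block} holds with $\beta=\alpha$ whenever
$\rho:=y(n)/y(0)$ satisfies $v_p(\rho)\neq0$.
\end{lemma}

\begin{proof}
Take $l$ minimal; then $p\mid\beta+l$. If $l=r$, then $p^{rf}\mid\beta+r$.
Otherwise $l\geq p+r$. Let $\beta+i_0$ be a factor of largest valuation. For
$i\neq i_0$ we have $v_p(\beta+i)\leq v_p(i-i_0)$, so the other factors
contribute at most $v_p((l-1)!)$. Hence
\[
\log_pH\geq v_p(\beta+i_0)\geq l-\frac{l-2}{p-1}\geq p+r-1-\frac{r-1}{p-1}.
\]
As $v_p(\beta+i_0)$ is an integer, the first two assertions follow. The last
one follows from
\[
\rho=1+\sum_{l=1}^h\binom hl\frac{(-n)^l}{(\alpha+1)\cdots(\alpha+l)}.\qedhere
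\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\textit{Step 1: $Z\in\cL$.} Choose $x_n\to t^+$ with $d(x_n)s(x_n)\to\infty$.
Let $t_n'$ maximize $(d(x_n)/2-|t-x_n|)s(t)$ over $|t-x_n|\leq d(x_n)/2$, and
put $\eta_n:=d(x_n)/2-|t_n'-x_n|$. Then $t_n'\to t^+$,
$\eta_ns(t_n')\to\infty$, and $s(t)\leq2s(t_n')$ for $|t-t_n'|\leq\eta_n/2$. So
each limit point $W$ of $Y_{t_n'}$ has $u_W\leq4$ on $I(W)$. By Lemmas
\ref{limit}(a) and \ref{cont}, $I(W)=\R$ and $W=Z$. Thus $Y_{t_n'}\to Z$.

\textit{Step 2: $r^\pm\equiv\infty$ on $\cL$.} By Lemma \ref{cont} and Tietze's
theorem, $1/r^+$ extends from $\cL$ to a continuous function $\chi$ on the
space of all laws. The function $t\mapsto\chi(Y_t)$ is continuous and tends to
$0$ along $t_n'$. Suppose that $r^+$ is finite somewhere on $\cL$. By Lemma
\ref{trap}, $\limsup_{t\uparrow t^+}\chi(Y_t)>1/A$. So for large $n$ there is a
last $t_n<t_n'$ with $\chi(Y_{t_n})=1/A$, and $t_n\to t^+$. Along a subsequence
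$Y_{t_n}\to W$, and $r^+(W)=A$.

Take $\lambda\in(0,A)$ with $r^+(W^\lambda)<A$. By Lemma \ref{limit}(c),
$\chi(Y_{t_n[\lambda]})>1/A$ for large $n$. Since $\chi(Y_t)\leq1/A$ on
$[t_n,t_n']$, we have $t_n'=t_n[\lambda_n]$ with $0<\lambda_n<\lambda$. By Lemma
\ref{limit}(c) again, $Z=W^{\lambda'}$ for some $\lambda'\in[0,\lambda]$. This
is impossible, because $r^+(W^{\lambda'})$ is finite by \eqref{r}. For $r^-$,
extend $1/r^-$ instead, let $t_n$ be the first time after $t_n'$ with
$\chi(Y_{t_n})=1/A$, and take $\lambda<0$.

Lemma \ref{cont} now gives $\cL=\{Z\}$, and Lemma \ref{limit}(b) gives
\eqref{normal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Assume \eqref{bad}. Let $P_\omega$ be the product of the first $\omega$ primes,
and $\Pi_\omega$ the value of $\Pi$ for $n=P_\omega$. Then $n\geq P_\omega$ and
$\Pi\leq\Pi_\omega$. For $\omega=3,4,5$ we have $P_\omega=30,210,2310$ and
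$\Pi_\omega<5.19,\ 7.17,\ 9.11$. Let $\varphi:=(1+\sqrt5)/2$.

\smallskip
\textit{Case 1: $j$ is odd.} For $j=5,7,\dots,25$, Lemma \ref{size} makes $n$ a
multiple of
\[
30,\ 70,\ 42,\ 66,\ 1430,\ 390,\ 3570,\ 646,\ 798,\ 4830,\ 2530
\]
respectively, against $n<j^3/54$. So $j\geq27$. As $2$, $j$ and $j-2$ are
pairwise coprime, $\omega\geq3$ and $h\geq27$.

Now $n$ is a zero of $y$. Its weight in Gauss--Laguerre quadrature is
$h!\,H!/(ny'(n)^2)$ \cite{Sz}, and this is at most the total mass $\alpha!$.
With $h!\geq h^he^{1-h}$ and $(H)_h\geq(H/h)^hh!$ we get
\[
\Delta=n|y'(n)|\geq\sqrt{h!\,(H)_h}\geq G^he^{1-h}.
\]
Lemma \ref{gcd} yields
\[
G^{(h-2\omega)/(h-1)}\leq e\,\Pi_\omega,\qquad\text{where }G^2\geq27P_\omega .
\]
For $\omega=3$ the left side is at least $810^{21/52}>14.9$ and the right side
is below $14.2$. For $\omega=4$ the bounds are $5670^{19/52}>23$ and $19.5$.
For $\omega\geq5$ we have $h^3\geq54P_\omega\geq(8\omega)^3$, so the left side
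is at least $(27P_\omega)^{3/8}$. This exceeds $e\Pi_\omega$ for $\omega=5$
(the bounds are $62$ and $25$), and hence for larger $\omega$, since
$p^{3/8}>p^{1/(p-1)}$ for each further prime. So Case 1 is impossible.

\smallskip
\textit{Case 2: $j$ is even and $n\geq j$.}

\textit{Step 1: $j<288$.} Let $E_i$ solve the recurrence in \eqref{rec} with
$(E_{k-1},E_k)$ equal to $(0,1)$ or $(1,0)$, the choice being made so that
$E_j\neq0$. The integer $D_iE_{i-1}-D_{i-1}E_i$ is multiplied by $in$ when $i$
increases by one. Since $\prod_{i=k}^{j-1}(in)=2^{k-1}M_jn^k$, \eqref{bad} shows
that $D_j$ divides $D_{j-1}E_j$. Here $\gcd(D_j,D_{j-1})$ divides $\Delta$, so
$|D_j|\leq\Delta|E_j|$. Induction, using $i\leq n$ and $1+1/\varphi=\varphi$,
gives $|E_i|\leq\prod_{l=k}^i(\varphi\sqrt{ln})$ for $k-1\leq i\leq j$. Thus
\[
|E_j|\leq\varphi^{k+1}2^{k/2}\sqrt{kn\,|D_j|}.
\]
Also $M_j\geq(j/e)^k$, so $|D_j|\geq(G^2/e)^k$. With Lemma \ref{gcd} we obtain
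\[
G^{k-2\omega-1}\leq1.15\,\big(\sqrt{2e}\,\varphi\,\Pi^2\big)^k .
\]
Suppose $j\geq288$. As $\sqrt{2e}\,\varphi<3.78$, it follows that
$G^{1-(2\omega+1)/k}\leq3.8\,\Pi_\omega^2$. For $\omega\leq4$ the left side is
at least $288^{15/16}>202$ and the right side is below $196$. For $\omega\geq5$
we have $k\geq16\omega+8$: use $k\geq144$ if $\omega\leq8$, and
$k^3>13P_\omega$ otherwise. So the left side is at least
$(288P_\omega)^{7/16}$. This exceeds the right side for $\omega=5$ (the bounds
are $352$ and $316$), and hence for larger $\omega$ as before. Therefore
$j<288$, and $n<7^7$.

\textit{Step 2: the remaining values.} We have
$|\rho|=n^k/\big(2^kk!\binom nj\big)$. For an odd prime $p\mid n$,
\[
v_p(\rho)\geq\frac{k+1}2-\log_3n>0,
\]
because $n<2k^3/27<3^{(k+1)/2}$. So Lemma \ref{local} applies with
$\beta=n-j$ and $r\equiv j\pmod p$. In particular $p^p\leq n$ for each odd prime
$p\mid j$, so $j$ has no prime factor above $5$.

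Let $p\geq5$ divide $j-3$. Then $n<p^{p+2}$. This is clear if $p\geq7$ or
$j\leq202$, and none of the other possible values $j=216,240,250,256,270$ is
congruent to $3$ modulo $5$. Hence $p^{3f}\mid n-j+3$ with $f=v_p(n)$, which
also gives $v_p(j-3)=f$. So if $c$ is the largest divisor of $j-3$ prime to $3$,
then $c^3\mid n-j+3$, and $c<0.21j$. If $9\nmid j-3$, then $j-3\leq3c$, so
$j\leq8$, against $j\leq n<j^3/108$. Thus $j/3$ is an even integer below $96$,
congruent to $1$ modulo $3$, with no prime factor above $5$. This leaves five
values of $j$.
\begin{itemize}
\item $j=12$: $3^3\leq n<16$, impossible.
\item $j=30$: $5^5\leq n<250$, impossible.
\item $j=48$: $345\mid n<1024$ and $5^3\mid n-45$, impossible.
\item $j=120$: $11505\mid n<16000$ and $13^3\mid n-117$, impossible.
\item $j=192$: $n<65536$, $7^3\mid n-189$, and $19^2\mid n-190$ by Lemma
\ref{local}. So $n=7049$, which is not divisible by $3$.
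\end{itemize}

\smallskip
\textit{Case 3: $j$ is even and $n<j$.} Put $\delta:=n-k$. Then
$\alpha=k-\delta$ and
\begin{equation}\label{val}
|y(n)|=M_jn^\delta,\qquad|\rho|=\frac{n^\delta\,\alpha!}{2^kk!}.
\end{equation}
Lemma \ref{size} excludes $k\leq3$, and shows that $n$ has an odd prime factor.

\textit{Step 1: $j<7^5$.} Suppose $j\geq7^5$, and let $L:=\lceil j/5\rceil$.
Since $y(n)$ is an integer, an odd prime $p\mid n$ gives
$-\delta\leq v_p(M_j)\leq k/2+\log_3j$. Hence $n>L$. Let $T$ be the largest
divisor prime to $2n$ of
\[
L!\,(j-1)_L=L!^2\binom{j-1}L .
\]
As $2L\leq k$, $T$ divides $(j-1)_k=2^{k-1}M_j$, hence $y(n)$. By \eqref{ode}
and Lemma \ref{gcd}, $T$ is prime to $y_{n-1}(n)$.

Let $E_i$ solve \eqref{lag} at $x=n$, with $(E_{n-L-1},E_{n-L})$ equal to
$(0,1)$ or $(1,0)$ and $E_n\neq0$. As in Case 2, the integer
$y_n(n)E_{n-1}-y_{n-1}(n)E_n$ is divisible by
\[
\prod_{i=n-L}^{n-1}i(i+\alpha)=(n-1)_L(j-1)_L ,
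\]
which is a multiple of $T$. Therefore $T\mid E_n$. In this range the two
coefficients of \eqref{lag} have moduli at most $j$ and $j^2$, so
$T\leq(\varphi j)^{L+1}$.

On the other hand, with $\Pi_*:=\prod_{p\mid2n}p^{1/(p-1)}$,
\[
T\geq\Big(\frac{L(j-L)}{e\,\Pi_*^2}\Big)^Lj^{-\log_2(2j)} .
\]
Since $L(j-L)\geq4j^2/25$, comparison gives
\[
j\leq\frac{25e\varphi}4\,\Pi_*^2\,j^{\,5(2+\log_2(2j))/j}<29\,\Pi_*^2 .
\]
The primes up to $7$ contribute less than $52$ to $\Pi_*^2$, and the others at
most $n^{1/5}$. So $7^4\leq j^{4/5}<29\cdot52$, which is false.

\textit{Step 2: the remaining values.} If $\delta=0$, Lemma \ref{size} makes
$k-1$ a power of $2$ and $2k-3$ a power of $3$. For $k>3$ this is impossible
modulo $8$. So $\delta\neq0$.

Let $p$ be an odd prime factor of $n$. If $v_p(\rho)\neq0$, then \eqref{block}
holds with $\beta=\alpha$. If $v_p(\rho)=0$, then by \eqref{val} it holds with
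$l=|\delta|$, where $\beta=\alpha$ if $\delta>0$ and $\beta=k$ if $\delta<0$.
For an odd prime $p\mid k(k-1)$ we have $r\geq p-2$ in each case, so
$p^{p-2}\leq j<7^5$ and $p\leq5$. By St\o rmer's theorem \cite{Le}, the integers
$k>3$ such that $k(k-1)$ has no prime factor above $5$ are
\[
k=4,\ 5,\ 6,\ 9,\ 10,\ 16,\ 25,\ 81 .
\]
Lemma \ref{size} makes $n$ a multiple of $15,35,15,15,255,435,705,795$
respectively. As $n<2k$, only $k=9$, $n=15$ remains. Then $\delta>0$ and
$\alpha=3$, and Lemma \ref{local} with $p=5$ gives $5^2\leq18$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Relation \eqref{normal} implies convergence in distribution and of all moments,
and it implies \eqref{H} by Remark \ref{remH}. Conversely, assume \eqref{H} and
$\gamma_j\to M_j$. Then $\gamma_3$ is bounded near $t^+$, by Lemma \ref{skew}
if $j>3$. By Example \ref{ex} and Theorem \ref{T3}, $B_j-M_ju^k$ is admissible.
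Theorem \ref{T2} gives \eqref{normal}.

Finally, assume \eqref{H}, let $j$ be odd, and suppose that $\gamma_j\to c$
with $c\neq0$ finite. The polynomial $Q:=B_j^2-c^2u^j$ has $S=-c^2u^j$ and
$Q[-n/z^2]=(D_j(-n)^2+c^2n^j)z^{-2j}$, so it is admissible. Lemma \ref{skew}
and Theorem \ref{T2} then give $\gamma_j\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
We have $\mu_5-bs^2\mu_3=Q[s^2]$ with $Q[u]:=u'''+(10-b)uu'$. Here $S$ is a
multiple of $uu'$ or, for $b=10$, equals $u'''$. So (A2) and (A3) hold. Also
\[
Q[-n/z^2]=2n\big(12-(10-b)n\big)z^{-5}.
\]
Thus (i) follows from Lemma \ref{skew} and Theorem \ref{T2}.

For (ii), let $\vartheta(x,q):=\sum_{l\in\mathbb Z}q^{l^2}e^{2\mathrm ilx}$,
which is positive for real $x$ and $0<q<1$. It is classical \cite{WW} that
\[
(\log\vartheta)''(x,q)=-\wp(x+x_0)-c(q),
\]
where $\wp$ is the associated Weierstrass function, $x_0$ is a half period, and
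$c=c(q)$ is real and tends to $1/3$ as $q\to0$. For small $q$, the density
proportional to
\[
e^{-x^2/(2c)}\,\vartheta\big(x/c,\ qe^{2/c}\big)
\]
is smooth, positive and log-concave. Termwise integration shows that its moment
generating function is $e^{ct^2/2}\vartheta(t,q)/\vartheta(0,q)$.

Let $X$ have the $n$-fold convolution of this density, which is again smooth,
positive and log-concave. Then $s^2(t)=-n\wp(t+x_0)$, and $\wp'''=12\wp\wp'$
gives $Q[s^2]=0$ for $b=10-12/n$. Since $s^2$ is periodic and not constant, the
law of $Y_t$ is periodic in $t$ and $\gamma_3$ takes both signs. Hence $Y_t$
does not converge in distribution.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BKR93} A.~A. Balkema, C. Kl\"uppelberg and S.~I. Resnick, Densities
with Gaussian tails, \emph{Proc. London Math. Soc.} 66 (1993).
\bibitem{BKR99} A.~A. Balkema, C. Kl\"uppelberg and S.~I. Resnick, Limit laws
for exponential families, \emph{Bernoulli} 5 (1999).
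\bibitem{BKR03} A.~A. Balkema, C. Kl\"uppelberg and S.~I. Resnick, Domains of
attraction for exponential families, \emph{Stochastic Process. Appl.} 107
(2003).
\bibitem{BBC} M. Biret, M. Broniatowski and Z. Cao, A sharp Abelian theorem for
the Laplace transform, arXiv:1309.6267.
\bibitem{Bo} M. B\'ona, On a balanced property of derangements,
arXiv:math/0606277.
\bibitem{Br} F. Brenti, Combinatorics and total positivity, \emph{J. Combin.
Theory Ser. A} 71 (1995).
\bibitem{Co} C. Conley, \emph{Isolated Invariant Sets and the Morse Index},
Amer. Math. Soc., 1978.
\bibitem{DR} B. Dwork and P. Robba, Effective $p$-adic bounds for solutions of
homogeneous linear differential equations, \emph{Trans. Amer. Math. Soc.} 259
(1980).
\bibitem{FY} P.~D. Feigin and E. Yashchin, On a strong Tauberian result,
\emph{Z. Wahrsch. Verw. Gebiete} 65 (1983).
\bibitem{Ha} W.~K. Hayman, The local growth of power series: a survey of the
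Wiman--Valiron method, \emph{Canad. Math. Bull.} 17 (1974).
\bibitem{KLR} A.~M. Kagan, Yu.~V. Linnik and C.~R. Rao, \emph{Characterization
Problems in Mathematical Statistics}, Wiley, 1973.
\bibitem{Le} D.~H. Lehmer, On a problem of St\"ormer, \emph{Illinois J. Math.}
8 (1964).
\bibitem{Lu} E. Lukacs, \emph{Characteristic Functions}, 2nd ed., Griffin,
1970.
\bibitem{Ma} V.~J. Maci\'a, Some Gaussianity criteria for Khinchin families,
arXiv:2501.04375.
\bibitem{PQS} P. Pol\'a\v cik, P. Quittner and Ph. Souplet, Singularity and
decay estimates in superlinear problems via Liouville-type theorems, I,
\emph{Duke Math. J.} 139 (2007).
\bibitem{Sz} G. Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math.
Soc., 1975.
\bibitem{WW} E.~T. Whittaker and G.~N. Watson, \emph{A Course of Modern
Analysis}, 4th ed., Cambridge Univ. Press, 1927.
\end{thebibliography}
\end{document}
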